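\documentclass{article}

\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{lm}{Lemma}
\newtheorem{tw}{Theorem}
\newtheorem{wn}{Corollary}
\newtheorem{uw}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathrm{E}}

\begin{document}

\title{Computing Cauchy principal value integrals beyond\\
the precision of a correctly rounded integrand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the integral $\mathrm{p.v.}\int_a^b f(x)(x-\tau)^{-1}dx$ can be computed when $f$ is a black box that accepts $p$-bit floating point arguments and returns correctly rounded $p$-bit values. The values may be processed in higher precision. We show that the round-off level $\eps=2^{-p}$ is not the limit of accuracy. All error bounds below hold for fixed $\tau$ and large $p$, up to powers of $p$. For every non-affine analytic $f$, given a priori bounds on its size and curvature, an adaptive algorithm attains the error $\eps^{3/2}$ with $O(p^2)$ calls, in polynomial time. For almost every affine perturbation of an analytic $f$, it attains $\eps^2$ with $O(p^2)$ calls, though in exponential time. The exponent $2$ is optimal, as is the order $p^2$ among algorithms with guaranteed error bounds. Nonadaptive methods need exponentially many calls. For randomly perturbed functions of class $C^r$, $r\ge2$, the optimal exponent is $2r/(r+1)$. Improving the exponent $3/2$ in the worst case would improve the Bambah--Chowla bound on gaps between sums of two squares.
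\end{abstract}

\section{Introduction}\label{SecIntro}

This paper concerns the accuracy with which the Cauchy principal value integral
\begin{equation}\label{CP}
 I_\tau(f)=\lim_{\mu\to0^+}\bigg(\int_a^{\tau-\mu}+\int_{\tau+\mu}^b\bigg)\frac{f(x)}{x-\tau}\,dx
 \qquad(a<\tau<b)
\end{equation}
can be computed if $f$ is available only through a subroutine with $p$-bit floating point arguments and values. We write $\eps=2^{-p}$.

For exact function values the problem is well understood; see \cite[\S2.12.8]{Davis} and \cite{Diethelm,HT}. Keller and Wr\'obel \cite{KW} asked for an adaptive method that comes close to the best accuracy which round-off permits. For their method they bounded the round-off error by $O(\eps\log\eps^{-1})$ in the worst case, and by $O(\eps)$ in a simplified model with independent errors. Arbitrary bounded errors and independent random errors are also the standard models in the theory of noisy information \cite{Plaskota,KNPU}.

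Both models make $\eps$ look like a natural limit. If errors of size $\eps$ are arbitrary, the functions $f(x)\pm\eps(x-\tau)/(b-a)$ cannot be told apart, and their integrals differ by $2\eps$. If the errors are independent and uniform in $[-\eps,\eps]$, one call detects a change of size $2^{-k}\eps$ with probability $O(2^{-k})$, so $k$ further bits cost at least about $2^k$ calls.

An actual rounding error, however, is determined by the number being rounded. We shall show that this changes the answer when the subroutine rounds correctly. An example is a function evaluated internally in high precision and delivered in a shorter format. In the following summary, $\tau$ is fixed, $p$ is large, powers of $p$ are omitted from the errors, and analytic functions come with a known bound in a known ellipse.
\begin{itemize}
\item If $f$ is analytic and a positive lower bound for $\max|f''|$ is known, the error $\eps^{3/2}$ is attained with $O(p^2)$ calls, in time polynomial in $p$ (Theorem~\ref{TWorst}).
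\item If $f$ is analytic, then for almost every small affine perturbation of $f$ the error $\eps^2$ is attained with $O(p^2)$ calls (Theorem~\ref{TAvg}). The algorithm never returns a wrong result, but selecting its nodes takes exponential time.
\item No number of calls gives more than this doubling of the precision, and nonadaptive methods need exponentially many calls for either result (Theorem~\ref{TCeil}). An algorithm with a guaranteed error bound needs of the order of $p^2$ calls (Theorem~\ref{TCalls}).
\item For a random affine perturbation of $f\in C^r$, $r\ge2$, rounding costs only powers of $p$, compared with exact data, until the mean error reaches $\eps^{2r/(r+1)}$. This is the limit of accuracy (Theorems~\ref{TSmooth} and~\ref{TSmoothLow}).
\end{itemize}
Two arithmetic obstacles separate the first result from the second. A worst case exponent above $3/2$ would improve the bound of Bambah and Chowla \cite{BC} on gaps between sums of two squares, whose exponent, as far as we know, has not been lowered since 1947. Doubling the precision in polynomial time on a certain family of parabolas would factor products of two primes (Theorem~\ref{TBarrier}).

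The method is based on a simple observation. If an approximation to $f$ predicts that $f(x)$ lies almost halfway between two machine numbers, then the direction in which the subroutine rounds reveals the sign of the prediction error. The difficulty is that $x$ must be a machine number too. Locating a jump of the rounded function by bisection does not help, since $f$ changes by about $\eps|f'|$ between neighbouring arguments.

Several ingredients come from other fields. The use of quantised samples as exact inequalities is known as consistent reconstruction \cite{TV,CD}. With $n$ independent uniform errors it gives an error of order $\eps/n$ in a fixed dimension (cf.\ \cite{RG}), which suggests the exponent $2$ when about $1/\eps$ arguments are used. Geometric reduction of the error by adaptive thresholds is used in \cite{BFNPW}, and the gain from adaptive sampling near the boundary of a planar set is studied in \cite{Korostelev,CN}. In these three papers the thresholds or the points can be chosen freely, whereas here both are confined to a grid much coarser than the required error. Finding hard-to-round arguments of a \emph{known} function is the Table Maker's Dilemma \cite{SLZ,BH}. Our construction of such arguments adapts the idea of \cite{BC}, and the random perturbations are in the spirit of smoothed analysis \cite{ST}.

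Section~\ref{SecModel} fixes the assumptions and reduces the problem to polynomial approximation. The adaptive scheme is described in Section~\ref{SecScheme}. In Section~\ref{SecUpper} we show how to supply it with nodes, and in Section~\ref{SecLower} we prove the lower bounds.

\section{Assumptions and an analytical reduction}\label{SecModel}

Let $X=[a,b]\subseteq[-1,1]$ have rational endpoints. We denote the maximum norm on an interval $J$ by $\|\cdot\|_J$, and omit the subscript if $J=X$.

The \emph{machine numbers} are the numbers $j2^e$ with $j,e\in\Z$ and $|j|<2^p$. They include $\eps\Z\cap[-1,1]$. By $\fl$ we denote rounding to the nearest machine number, with any fixed rule for ties. This is a nondecreasing function. A midpoint of two consecutive machine numbers is called a \emph{breakpoint}, and $\cB$ is the set of all breakpoints. In the \emph{binade} $\pm[2^{-e-1},2^{-e}]$, the breakpoints are the numbers of the form $(j+\frac12)2^{-e}\eps$. Every $y\in[-2,2]$ lies within $\eps$ of $\fl(y)$ and within $\eps$ of some breakpoint. For $\beta\in\cB$ we have $\fl(y)\ne\beta$, and
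\begin{equation}\label{Compare}
 \fl(y)>\beta\ \Rightarrow\ y\ge\beta,\qquad \fl(y)<\beta\ \Rightarrow\ y\le\beta .
\end{equation}

A \emph{call} at a machine number $x\in X$ returns $\fl(f(x))$. Algorithms are deterministic, and they learn about $f$ only through calls. Their remaining computations are exact, and time is measured in bit operations. Our algorithms only compare an answer with a rational number or round it to a multiple of $\eps$, and we count this as part of the call. We say that an algorithm \emph{gains $k$ bits at $\tau$} if its result $V$ satisfies
\[
 |V-I_\tau(f)|\le2^{-k}\eps\,w(\tau),\qquad\text{where}\quad
 w(\tau)=1+\Big|\log\frac{b-\tau}{\tau-a}\Big| .
\]
The weight $w$ reflects the growth of $I_\tau(1)$ near the endpoints. The parameter $\tau$ is assumed to be given exactly.

Fix $\varrho>1$, and let $\cE$ be the open ellipse with foci $a,b$ whose semiaxes add up to $\varrho(b-a)/2$. Let $\cA$ be the class of functions that are analytic in $\cE$, real on $X$, and bounded by $1$ in $\cE$. For $\kappa>0$ and an integer $r\ge1$, we put
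\[
 \cA_\kappa=\{f\in\cA:\|f''\|\ge\kappa\},\qquad
 \cC^r=\{f\in C^r(X):\|f^{(j)}\|\le1\ \text{for}\ 0\le j\le r\}.
\]
Every non-affine real analytic function on $X$ belongs to some class $\cA_\kappa$, for some $\varrho$, after scaling by a power of two. Such scaling commutes with $\fl$.

For the average case results we use the functions
\begin{equation}\label{Perturb}
 f_\omega(x)=f(x)+\omega_0+\omega_1x,\qquad \omega\ \text{uniformly distributed in}\ [-\sigma,\sigma]^2 .
\end{equation}
Here $\sigma>0$ is any fixed number so small that $|\omega_0+\omega_1z|\le\frac14$ in $\cE$; in particular, $\sigma\le\frac14$. The algorithm knows neither $f$ nor $\omega$, and the values of $f_\omega$ are rounded by $\fl$. No statistical hypothesis on rounding errors is made.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $X,\varrho,\kappa,r,\sigma$ and, in Section~\ref{SecLower} only, on $\tau$. \emph{Throughout the paper, $p$ is sufficiently large in terms of the same parameters.}

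We shall use four classical facts (see \cite{Trefethen} for the last two). A polynomial $q$ of degree at most $m$ satisfies Markov's inequality $\|q'\|_J\le2m^2\|q\|_J/|J|$, and Bernstein's inequality $|q|\le\varrho^m\|q\|$ in $\cE$. The $j$th Chebyshev coefficient of $f\in\cA$ is at most $2\varrho^{-j}$ in modulus. The Lebesgue constant of $m+1$ Chebyshev points is $O(\log(m+1))$.

Subtracting out the singularity gives, for $u\in C^1(X)$,
\begin{equation}\label{Subtract}
 I_\tau(u)=u(\tau)\log\frac{b-\tau}{\tau-a}+\int_a^b\frac{u(x)-u(\tau)}{x-\tau}\,dx .
\end{equation}
For a polynomial $u$ this is a closed formula. In general, splitting the last integral at $|x-\tau|=\mu$, where $0<\mu<1$, we obtain
\begin{equation}\label{CPBound}
 |I_\tau(u)|\le\big(w(\tau)+4\log(2/\mu)\big)\|u\|+2\mu\|u'\| .
\end{equation}
It is therefore enough to approximate $f$ by a polynomial with an error far below $\eps$.

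\section{An adaptive refinement scheme}\label{SecScheme}

The parameters of the scheme are an interval $J\subseteq X$, a degree $1\le m\le Cp$, a rational number $\gamma>0$ and an integer $1\le D\le C$. We assume that
\begin{equation}\label{Assume}
 \|f\|_J\le1,\qquad\|f'\|_J\le D,\qquad\|f-f_m\|_J\le\gamma
\end{equation}
for some unknown polynomial $f_m$ of degree at most $m$.

We choose rational points $t_0,\dots,t_m\in J$ and a power of two $\Lambda\ge2$, with $\Lambda=O(\log(m+1))$, such that
\begin{equation}\label{Lebesgue}
 \|q\|_J\le\Lambda\max_i|q(t_i)|\qquad(\deg q\le m).
\end{equation}
To do so, let $\Lambda/2$ bound the Lebesgue constant of the Chebyshev points, and move these points by at most $|J|/(2\Lambda m^2)$. Markov's inequality then gives (\ref{Lebesgue}). For each $i$ we fix a closed interval $J_i\subset J$ with one endpoint at $t_i$ and of length
\[
 \ell=\frac{|J|}{16\Lambda^2m^2},
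\]
and we set $G_i=J_i\cap\eps\Z$. In all our applications $\ell\ge2\eps$, so $G_i$ has at least $\ell/(2\eps)$ elements.

\medskip\noindent
\emph{Start.} For each $i$, make a call at a point of $G_i$ within $\eps$ of $t_i$, and round the answer to a multiple of $\eps$. Let $P$ be the polynomial of degree at most $m$ that takes these values at the points $t_i$. Set $\Delta=\Delta_0:=\Lambda(\gamma+(D+2)\eps)$.

\medskip\noindent
\emph{Rounds.} As long as $\eta:=\Delta/(8\Lambda^2)$ is at least $\gamma$, perform the following two steps.
\begin{enumerate}
\item For each $i$, set $[y_i,z_i]=[-\Delta,\Delta]$ and halve this interval $\log_2(16\Lambda^2)$ times, as follows. For $s=(y_i+z_i)/2$, find a pair $(x,\beta)\in G_i\times\cB$ such that
\begin{equation}\label{Probe}
 |P(x)+s-\beta|\le4\eta .
\end{equation}
Such a pair is called a \emph{probe}. If there is none, report a failure and stop. Otherwise make a call at $x$. Set $y_i=s$ if $\fl(f(x))>\beta$, and $z_i=s$ if not.
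\item Add to $P$ the polynomial of degree at most $m$ that takes the values $y_i$ at the points $t_i$. Replace $\Delta$ by $\Delta/\Lambda$.
\end{enumerate}
The result is the last polynomial $P$. Note that the search for a probe involves only the known polynomial $P$, so it costs no calls. Note also that if any round is performed, then $\gamma+(D+2)\eps\ge16\gamma$, and so
\begin{equation}\label{DeltaSmall}
 \Delta_0\le2\Lambda(D+2)\eps\le C\eps\log p .
\end{equation}

\begin{lm}\label{LScheme}
Under the assumptions (\ref{Assume}), the scheme makes at most
\[
 (m+1)\big(1+6\log_2(1+(D+2)\eps/\gamma)\big)
\]
calls. The inequality $\|f_m-P\|_J\le\Delta$ holds at the start and after every round. If no failure is reported, the result satisfies $\|f-P\|_J\le9\Lambda^2\gamma$.
\end{lm}

\begin{proof}
Put $d=f_m-P$. At the start, $|d(t_i)|\le\gamma+(D+2)\eps$, so $\|d\|_J\le\Delta_0$ by (\ref{Lebesgue}).

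Suppose that $\|d\|_J\le\Delta$ at the beginning of a round. By Markov's inequality,
\begin{equation}\label{Freeze}
 |f(x)-P(x)-d(t_i)|\le\gamma+\frac{2m^2\ell\Delta}{|J|}=\gamma+\eta\le2\eta\qquad(x\in J_i).
\end{equation}
For a probe, the numbers $f(x)-\beta$ and $d(t_i)-s$ thus differ by at most $6\eta$. By (\ref{Compare}), each halving preserves the inequalities
\[
 y_i-6\eta\le d(t_i)\le z_i+6\eta .
\]
At the end $z_i-y_i=\eta$, so $|d(t_i)-y_i|\le7\eta$. By (\ref{Lebesgue}), the new polynomial is within $7\Lambda\eta\le\Delta/\Lambda$ of $f_m$. On termination $\Delta<8\Lambda^2\gamma$, which gives the error bound.

If $R\ge1$ rounds are begun, then $\Delta_0\Lambda^{1-R}\ge8\Lambda^2\gamma$, whence $\Lambda^R\le1+(D+2)\eps/\gamma$. Each round uses at most $(m+1)\log_2(16\Lambda^2)\le6(m+1)\log_2\Lambda$ calls.
\end{proof}

For $f\in\cA$ and an integer $1\le k\le p$, we shall always use the parameters
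\begin{equation}\label{Param}
 J=X,\qquad m=\lceil4/\log_2\varrho\rceil\,p,\qquad\gamma=2^{-k}\eps p^{-2},
\end{equation}
with $D$ given by Cauchy's estimate. The truncated Chebyshev series $f_m$ satisfies
\begin{equation}\label{Trunc}
 \|f-f_m\|+\|f''-f_m''\|\le Cm^4\varrho^{-m}\le\eps^3\le\gamma/2,
\end{equation}
so (\ref{Assume}) holds. We also have $\Lambda=O(\log p)$ and $p^{-3}\le\ell\le p^{-2}$.

\begin{wn}\label{CAnalytic}
For $f\in\cA$ and the parameters (\ref{Param}), the scheme makes at most $Cp(k+\log p)$ calls. Unless it reports a failure, its result satisfies
\begin{equation}\label{Goal}
 \|f-P\|\le2^{-k}\eps,\qquad|I_\tau(f)-I_\tau(P)|\le2^{-k}\eps\,w(\tau)\quad\text{for all }\tau\in(a,b).
\end{equation}
\end{wn}

\begin{proof}
Lemma~\ref{LScheme} gives the number of calls and the first inequality. By Markov's inequality, $\|f'-P'\|\le Cp^2$. Taking $\mu=\eps^3$ in (\ref{CPBound}), we bound the error of the integral by $Cp\Lambda^2\gamma w(\tau)+Cp^2\eps^3$, which is at most $2^{-k}\eps w(\tau)$.
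\end{proof}

\section{Recovering the lost digits}\label{SecUpper}

It remains to show that probes exist, and to find them.

\subsection{The first approach -- using the curvature}\label{SecCurv}

After scaling, a probe is a lattice point close to a curve. Near a point where the slope of the curve is rational with a small denominator, the curve crosses the lattice lines of that slope very slowly. This is the mechanism of \cite{BC}.

\begin{lm}\label{LLattice}
Let $H\ge1$ be an integer and let $N\ge100H^6$. Suppose that $F$ is of class $C^2$ on an interval $T=[u,u+N/H]$, and that
\[
 \frac1{HN}\le|F''|\le\frac HN\quad\text{on }T .
\]
Then there is an integer $n\in T$ such that $F(n)$ is within $10H^5N^{-1/2}$ of an integer. It can be found with $O(\log N)$ evaluations of $F$ and $F'$.
\end{lm}

\begin{proof}
We may assume that $F''>0$. Put $q=2H^2$ and $j=\lceil qF'(u)\rceil$. On the left half of $T$, the derivative $F'$ increases by at least $1/q$. Hence $F'(z)=j/q$ for some $z$ in that half. Let $n_0=\lceil z\rceil$ and $i_1=\lceil\sqrt N\,\rceil$. Since $1+qi_1\le5H^2\sqrt N\le N/(2H)$, the function
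\[
 \Phi(t)=F(n_0+qt)-jt
\]
is defined for $0\le t\le i_1$. We have $0\le\Phi'(0)\le qH/N$ and $q^2/(HN)\le\Phi''\le q^2H/N$. Consequently,
\[
 \Phi(i_1)-\Phi(0)\ge\frac{q^2}{2H}\ge1,\qquad
 0\le\Phi'\le\frac{2H^3}{N}+\frac{8H^5}{\sqrt N}\le\frac{10H^5}{\sqrt N}.
\]
Let $i\in[0,i_1]$ be the least integer with $\Phi(i)\ge\lceil\Phi(0)\rceil$. Then $\Phi(i)-\lceil\Phi(0)\rceil\le10H^5N^{-1/2}$, and $n=n_0+qi$ has the required property. As $F'$ and $\Phi$ are increasing, both $n_0$ and $i$ can be found by bisection.
\end{proof}

\begin{lm}\label{LFast}
Let $f\in\cA_\kappa$, and let the parameters be (\ref{Param}). For every $P$, $i$ and $s$ that occur in the scheme, a pair $(x,\beta)\in G_i\times\cB$ with
\[
 |P(x)+s-\beta|\le p^C\eps^{3/2}
\]
exists and can be found in time polynomial in $p$.
\end{lm}

\begin{proof}
We first find a part of $J_i$ on which $P$ is sufficiently curved. There are an integer $\nu$ and $c>0$ such that
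\[
 \max_{0\le j\le\nu}|f^{(j+2)}(x)|\ge c\qquad(f\in\cA_\kappa,\ x\in X).
\]
Indeed, otherwise Montel's theorem would give a function $f\in\cA_\kappa$ and a point at which $f''$ vanishes with all its derivatives, contrary to $\|f''\|\ge\kappa$.

Write $J_i=[x_0,x_0+\ell]$. The Taylor polynomial of degree $\nu$ of $t\mapsto f''(x_0+\ell t)$ has a coefficient of modulus at least $c\ell^\nu$, and the remainder on $[0,1]$ is $O(\ell^{\nu+1})$. By the equivalence of norms on polynomials of degree at most $\nu$,
\[
 \|f''\|_{J_i}\ge c\ell^\nu\ge cp^{-3\nu}.
\]
Put $y=P+s$. From Lemma~\ref{LScheme}, (\ref{DeltaSmall}), (\ref{Trunc}) and Markov's inequality, we get
\[
 \|y\|<2,\qquad\|y'\|\le Cp^2,\qquad\|y''-f''\|\le Cp^5\eps .
\]
Set $\theta=p^{-3\nu-4}$. Since $f''$ and $f'''$ are uniformly bounded, $J_i$ contains an interval of length $\theta$ on which $\theta\le|y''|\le C$.

Next we confine the values of $y$ to one binade. The second difference of $y$ at the ends and the midpoint of this interval has modulus at least $\theta^3/4$. Thus $|y(x^*)|\ge\theta^3/16$ at one of these three points $x^*$. On a subinterval of length $\theta^4$ containing $x^*$, the function $y$ varies by at most $Cp^2\theta^4\le\theta^3/64$, so $y/y(x^*)\in[\frac34,\frac54]$. The range of $|y|$ there contains at most one power of two. As $y''\ne0$, this value is taken at most twice. Hence $y$ maps a subinterval of length $\theta^4/3$ into a binade $\pm[2^{-e-1},2^{-e}]$ with $\frac12\le2^e\le22\theta^{-3}$.

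Let $H=\theta^{-5}$. We have shown that there are an interval $T=[j/H,(j+1)/H]\subset J_i$, with $j\in\Z$, and an integer $e\in[-1,\log_2H]$ such that
\begin{equation}\label{Good}
 \tfrac12\le2^e|y|\le1,\qquad H^{-1}\le2^e|y''|\le H\qquad\text{on }T.
\end{equation}
The points $t_0,\dots,t_m$ can be taken to have $O(\log p)$ bits, and the values of $y$ at these points are rationals of $O(p)$ bits. So the coefficients of $y$ have polynomial size. There are $O(H\log H)$ candidates $(j,e)$, and Sturm's algorithm tests (\ref{Good}) for each in polynomial time.

Having found $T$ and $e$, we apply Lemma~\ref{LLattice} with $N=1/\eps$ to
\[
 F(t)=2^e\eps^{-1}y(\eps t)-\tfrac12,\qquad t\in\eps^{-1}T .
\]
We obtain integers $n,n'$ with $|F(n)-n'|\le10H^5\eps^{1/2}<\frac12$. Let $x=n\eps$ and $\beta=(n'+\frac12)2^{-e}\eps$. The endpoints of the binade are multiples of $2^{-e}\eps$, so $\beta$ lies in the binade together with $y(x)$. Thus $\beta\in\cB$, $x\in G_i$, and $|y(x)-\beta|\le20H^5\eps^{3/2}$.
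\end{proof}

\begin{tw}\label{TWorst}
For every $\kappa>0$, there are a constant $C$ and an algorithm with the following property. For every $f\in\cA_\kappa$ and every integer $1\le k\le p/2-C\log p$, the algorithm makes at most $Cp(k+\log p)$ calls, runs in time polynomial in $p$, and returns a polynomial $P$ that satisfies (\ref{Goal}). In particular, $O(p^2)$ calls give $I_\tau(f)$ with an error at most $p^{O(1)}\eps^{3/2}w(\tau)$, for all $\tau$ at once.
\end{tw}

\begin{proof}
In this range of $k$, the bound of Lemma~\ref{LFast} is at most $4\gamma\le4\eta$. Every probe is therefore found in polynomial time, and Corollary~\ref{CAnalytic} applies.
\end{proof}

The condition $\kappa>0$ cannot be dropped. For $|\lambda|<\eps/4$, all the functions $\frac34+\lambda(x-\tau)$ round to the constant $\frac34$.

\subsection{The second approach -- the average case}\label{SecAvg}

The polynomials $P$ depend on $f$ in a complicated way. We first replace the existence of probes by a condition in which they do not appear.

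\begin{lm}\label{LSuff}
Assume (\ref{Assume}). Suppose that for every $\Delta=\Delta_0\Lambda^{-j}$, $j\ge0$, with $\eta=\Delta/(8\Lambda^2)\ge\gamma$, for every $i$, and for every $s'\in\eta\Z\cap[-2\Delta,2\Delta]$, there is a pair $(x,\beta)\in G_i\times\cB$ with
\begin{equation}\label{Hit}
 |f(x)+s'-\beta|\le\eta .
\end{equation}
Then the scheme reports no failure.
\end{lm}

\begin{proof}
In the notation of the proof of Lemma~\ref{LScheme}, $|s-d(t_i)|\le2\Delta$. Choose $s'$ within $\eta$ of $s-d(t_i)$, and take $(x,\beta)$ as in (\ref{Hit}). We have
\[
 P(x)+s-\beta=\big(f(x)+s'-\beta\big)-\big(f(x)-P(x)-d(t_i)\big)+\big(s-d(t_i)-s'\big).
\]
By (\ref{Freeze}), this is at most $4\eta$ in modulus.
\end{proof}

\begin{lm}\label{LMoment}
Let $\|f\|\le\frac12$, $|s'|\le\frac12$ and $\eta>0$, and let $G\subset X\cap\eps\Z$ have $L\ge1$ elements. The probability that no pair $(x,\beta)\in G\times\cB$ satisfies $|f_\omega(x)+s'-\beta|\le\eta$ is at most $Cp\eps/(\eta L)$.
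\end{lm}

\begin{proof}
The variables $Y_x=f_\omega(x)+s'$ take values in $[-\frac54,\frac54]$. If $\eta\ge\eps$, the probability is zero, so let $\eta<\eps$. Divide $[-2,2]$ into cells of length $4\eps$, and in each cell choose a breakpoint within $\eps$ of its centre. Let $U$ be the union of the $\eta$-neighbourhoods of the chosen breakpoints. It occupies exactly the fraction $\theta=\eta/(2\eps)$ of each cell. Let $Z$ be the number of $x\in G$ with $Y_x\in U$.

For fixed $\omega_1$, the variable $Y_x$ is uniform in an interval of length $2\sigma$. Therefore
\[
 \Ex Z\ge\theta L(1-4\eps/\sigma).
\]
For $x\ne x'$, the pair $(Y_x,Y_{x'})$ is uniform in a parallelogram of area $4\sigma^2|x-x'|$ and of perimeter at most $12\sigma$. The products of two cells that meet this parallelogram have total area at most $4\sigma^2|x-x'|+C\eps$. The set $U\times U$ occupies the fraction $\theta^2$ of each of them. Hence
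\[
 \Pr(Y_x\in U,\ Y_{x'}\in U)\le\theta^2\Big(1+\frac{C\eps}{|x-x'|}\Big).
\]
Since $\sum_{x'\ne x}\eps/|x-x'|\le Cp$, we get $\Ex Z^2\le\Ex Z+\theta^2(L^2+CpL)$. By Chebyshev's inequality,
\[
 \Pr(Z=0)\le\frac{\Ex Z^2}{(\Ex Z)^2}-1\le C\Big(\frac1{\theta L}+\frac pL+\eps\Big).
\]
It remains to note that $\theta<1$ and $\eps\le3/L$.
\end{proof}

From now on, probes are sought by testing all points of $G_i$.

\begin{wn}\label{CFail}
Let $\|f\|\le\frac12$, and suppose that all the functions $f_\omega$ satisfy (\ref{Assume}). The scheme, applied to $f_\omega$, reports a failure with probability at most
\[
 C\Lambda^4m^3p\,\frac{\eps^2}{\gamma|J|}.
\]
\end{wn}

\begin{proof}
For each $\eta$, Lemma~\ref{LSuff} lists $(m+1)(32\Lambda^2+1)$ conditions, and this list does not depend on $\omega$. By (\ref{DeltaSmall}), we have $|s'|\le\frac12$ in all of them. By Lemma~\ref{LMoment}, each is violated with probability at most $Cp\eps^2/(\eta\ell)$. The sum of $1/\eta$ over all rounds is at most $2/\gamma$.
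\end{proof}

\begin{tw}\label{TAvg}
There is an algorithm which, for every $f\in\cA$ and every integer $1\le k\le p$, makes at most $Cp(k+\log p)$ calls and either reports a failure or returns a polynomial that satisfies (\ref{Goal}). For every $f\in\frac12\cA$, the probability of a failure on $f_\omega$ is at most $p^72^{k-p}$.

In particular, for every $f\in\frac12\cA$, almost every $\omega$ and all $p\ge p_0(f,\omega)$, the algorithm finds with $O(p^2)$ calls a polynomial $P$ such that
\[
 |I_\tau(f_\omega)-I_\tau(P)|\le2p^9\eps^2w(\tau)\qquad\text{for all }\tau\in(a,b).
\]
\end{tw}

\begin{proof}
We use Corollary~\ref{CAnalytic}. For the parameters (\ref{Param}), the bound of Corollary~\ref{CFail} is at most $C(\log p)^4p^62^{k-p}\le p^72^{k-p}$. For $k=\lfloor p-9\log_2p\rfloor$ this is at most $p^{-2}$, and the last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\begin{uw}\label{RGuard}
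Exactly correct rounding is not needed. Theorems~\ref{TWorst} and~\ref{TAvg} remain true if a call returns $\fl(f(x)+\xi)$, with an arbitrary internal error $|\xi|\le2^{-k}\eps/(2p^2)$. Indeed, by (\ref{Trunc}) we still have $|f(x)+\xi-f_m(x)|\le\gamma$, so the proof of Lemma~\ref{LScheme} is unchanged.
\end{uw}

\begin{uw}
By (\ref{Goal}) and Markov's inequality, $\|f^{(j)}-P^{(j)}\|\le C_jp^{2j}2^{-k}\eps$ for every fixed $j$. Both theorems thus apply also to ordinary integrals and, with a loss of $O(\log p)$ bits, to numerical differentiation of any fixed order.
\end{uw}

\subsection{Integrands of finite smoothness}\label{SecSmooth}

With $n$ exact values, the worst case error on $\cC^r$ is at least of order $n^{-r}$. We now obtain this rate on average from rounded values, up to powers of $p$, well below the level $\eps$.

\begin{tw}\label{TSmooth}
Let $r\ge2$, and let $n\le\eps^{-2/(r+1)}$ be a power of two. There is an algorithm that makes at most $Cnp$ calls and whose result $V$ on $f_\omega$ satisfies
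\[
 \Ex|V-I_\tau(f_\omega)|\le Cp^2n^{-r}w(\tau)
\]
for every $f\in\frac12\cC^r$ and every $\tau\in(a,b)$.
\end{tw}

\begin{proof}
For each level $j=0,\dots,\log_2n$, divide $X$ into $2^j$ equal intervals $J$. Run the scheme on each of them with $m=r$, $D=1$ and $\gamma=|J|^r$. Taylor's theorem gives (\ref{Assume}), and $\ell\ge c\eps^{2/3}\ge2\eps$. There are fewer than $2n$ runs, of at most $Cp$ calls each. At level $0$ no round is performed, so that run cannot fail.

For $x$ other than a division point, let $S(x)$ be the value of the polynomial returned on the shortest interval that contains $x$ and on which the scheme did not fail. If this interval has level $j$, then $|f_\omega(x)-S(x)|\le C2^{-jr}$ by Lemma~\ref{LScheme}. If moreover $j<\log_2n$, the scheme failed on the interval of level $j+1$ that contains $x$. By Corollary~\ref{CFail}, this has probability at most $Cp\eps^22^{j(r+1)}$. Thus
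\[
 \Ex|f_\omega(x)-S(x)|\le Cn^{-r}+Cp\eps^2\sum_{j<\log_2n}2^j\le Cpn^{-r}.
\]
As in \cite[\S4.1]{KW}, we cut out a neighbourhood of $\tau$. Let $\mu=\min\{\eps^2,\tau-a,b-\tau\}$ and
\[
 V=\int_{x\in X,\ |x-\tau|>\mu}\frac{S(x)}{x-\tau}\,dx .
\]
The omitted part of $I_\tau(f_\omega)$ is at most $2\mu\le2n^{-r}$ in modulus. The mean error of the remaining part is at most $Cpn^{-r}\log(2/\mu)$, and $\log(2/\mu)\le Cpw(\tau)$.
\end{proof}

\section{The limits of accuracy and efficiency}\label{SecLower}

In this section $\tau\in(a,b)$ is fixed. An algorithm is \emph{nonadaptive} if its nodes are chosen before any call is made. It may process the answers in any way.

\subsection{Unlimited and nonadaptive sampling}

We call a point $x$ \emph{$\eta$-sensitive} for a function $g$ if $\fl$ is not constant on $[g(x)-\eta,g(x)+\eta]$.

\begin{lm}\label{LSens}
Let $\|f\|\le\frac12$ and $\eta\ge\eps^3$. A given point of $X$ is $\eta$-sensitive for $f_\omega$ with probability at most $Cp\eta/\eps$. If $f\in\frac12\cA$, the probability that some machine number in $X$ is $\eta$-sensitive is at most $Cp^2\eta/\eps^2$.
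\end{lm}

\begin{proof}
We may assume that $\eta\le\eps$. The variable $f_\omega(x)$ lies in $[-\frac34,\frac34]$ and has density at most $1/(2\sigma)$. If $x$ is $\eta$-sensitive, then either $|f_\omega(x)|\le2\eta$, or $f_\omega(x)$ is within $\eta$ of one of the at most $3p/\eps$ breakpoints with $\eps^3\le|\beta|\le1$. This proves the first bound.

There are at most $Cp/\eps$ machine numbers with $\eps^4\le|x|\le1$. On $X\cap(-\eps^4,\eps^4)$, the function $f_\omega$ varies by less than $\eta$. If some point of this set is $\eta$-sensitive, then any fixed point of it is $2\eta$-sensitive. The second bound follows by summation.
\end{proof}

\begin{tw}\label{TCeil}
Let $f\in\frac12\cA$ and $1\le k\le2p$. The probability that an algorithm gains $k$ bits at $\tau$ on $f_\omega$ is at most
\begin{itemize}
\item[(a)] $Cp\,2^{(p-k)/2}$, however many calls it makes;
\item[(b)] $C(np\,2^{-k})^{1/2}$, if it is nonadaptive with $n\ge1$ nodes.
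\end{itemize}
This is true even if the algorithm knows $f$.
\end{tw}

\begin{proof}
In case (a), regard all machine numbers in $X$ as nodes and put $n=p/\eps$. The bound to be proved is then the one in (b). In both cases we may assume that $2^k\ge np$. Let
\[
 K=\Big\lceil\sqrt{2^k/(np)}\,\Big\rceil,\qquad
 v(x)=3\cdot2^{-k}\eps\,w(\tau)\,\frac{x-\tau}{b-a},\qquad\eta=K\|v\| .
\]
Then $\eps^3\le\eta\le CK2^{-k}\eps$. By Lemma~\ref{LSens}, some node is $\eta$-sensitive with probability at most $CnpK2^{-k}$.

Let $W$ be the set of $\omega$ for which no node is $\eta$-sensitive and the algorithm gains $k$ bits. Identify $v$ with its pair of coefficients. If $\omega\in W$ and $1\le j<K$, the algorithm receives the same answers for $f_\omega$ and $f_{\omega+jv}$, while the two integrals differ by at least $3\cdot2^{-k}\eps w(\tau)$. Hence $\omega+jv\notin W$. The sets $W+jv$, $0\le j<K$, are therefore disjoint. They lie in a fixed bounded set, so $\Pr(W)\le C/K$. Adding the two probabilities completes the proof.
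\end{proof}

\begin{tw}\label{TSmoothLow}
Let $r\ge1$ and $f\in\frac12\cC^r$. With probability at least $1-Cp^{-2}$, there is $g\in\cC^r$ that has the same rounded values as $f_\omega$ at all machine numbers in $X$ and satisfies
\[
 |I_\tau(g)-I_\tau(f_\omega)|\ge cp^{-3}\eps^{2r/(r+1)} .
\]
If the rounded values have to agree only at $n$ prescribed nodes, $1\le n\le1/\eps$, the right hand side can be replaced by $cp^{-3}(\eps/n)^{r/(r+1)}$.
\end{tw}

\begin{proof}
In the first case, regard all machine numbers as nodes and put $n=1/\eps$. Fix a closed interval $X'\subset X$ that contains neither $0$ nor $\tau$. In both cases it contains at most $Cn$ nodes. Divide $X'$ into $K=\lceil(np^3/\eps)^{1/(r+1)}\rceil$ equal parts, and put $\eta=K^{-r}\ge\eps^3$. By Lemma~\ref{LSens}, the expected number of $\eta$-sensitive nodes in $X'$ is at most $Cnp\eta/\eps\le CKp^{-2}$. So, with probability at least $1-Cp^{-2}$, at least half of the parts have no such node in their interior.

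On each of those parts, add to $f_\omega$ a scaled copy of a fixed nonnegative smooth bump, of height $cK^{-r}$. Since $f_\omega\in\frac34\cC^r$, the resulting function $g$ belongs to $\cC^r$ if $c$ is small. The rounded values at the nodes do not change. On $X'$, the kernel $1/(x-\tau)$ has constant sign and modulus at least $\frac12$. Hence the integral changes by at least $cK^{-r}$.
\end{proof}

For $r=1$ the exponent equals $1$. Thus, if nothing beyond a bounded first derivative is assumed, as in \cite{KW}, the level $\eps$ is the true limit up to powers of $p$, even with correct rounding.

\subsection{The number of calls}

Choose $c_0>0$ such that $c_0|z|^2\le\frac1{16}$ in $\cE$, and let $f^*(x)=\frac38+c_0x^2$. The next theorem applies to the algorithms of Theorems~\ref{TWorst} and~\ref{TAvg}, the latter for $k\le p-7\log_2p-1$. It shows that their cost is of optimal order even if only one integral is wanted.

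\begin{tw}\label{TCalls}
Let $\kappa\le c_0$ and $6\log_2p\le k\le p$. Suppose that on every function in $\cA_\kappa$ an algorithm makes at most $n$ calls, and either gains $k$ bits at $\tau$ or reports a failure. Suppose also that, for every $f\in\cA_\kappa\cap\frac12\cA$, it fails on $f_\omega$ with probability at most $\frac12$. Then $n\ge cpk$.
\end{tw}

\begin{proof}
Let $m=\lfloor p/(4\log_2\varrho)\rfloor$, so that $\varrho^{2m+1}\eps\le\frac1{16}$. By the inequalities of Bernstein and Markov,
\begin{equation}\label{InClass}
 f^*+q\in\cA_\kappa\cap\tfrac12\cA\qquad\text{whenever }\deg q\le2m+1,\ \|q\|\le\eps .
\end{equation}
Put $\theta=p^32^{-k}\eps$. Let $\mathcal Q$ be a maximal set of polynomials of degree at most $m$ and norm at most $\eps$ whose mutual distances are at least $\theta$. Comparing volumes gives
\[
 |\mathcal Q|\ge(\eps/\theta)^{m+1}\ge2^{k(m+1)/2}.
\]
By averaging, there is an $\omega$ such that the algorithm succeeds on $f^*_\omega+q$ for at least half of the polynomials $q\in\mathcal Q$. At any given point, the values of these functions lie in an interval of length $2\eps$ inside $[\frac1{16},1]$. A call therefore has at most $18$ possible answers.

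Suppose that $18^n<|\mathcal Q|/2$. Then two successful runs, for some $q_1\ne q_2$, receive identical answers. Put $q=(q_1-q_2)/2$ and
\[
 g_\pm(x)=f^*_\omega(x)+\frac{q_1(x)+q_2(x)}2\pm\frac{(x-\tau)\,q(x)^2}{2\|q\|}.
\]
The last term is at most $|q(x)|$ in modulus. Thus, at every point of $X$, both $g_+$ and $g_-$ lie between $f^*_\omega+q_1$ and $f^*_\omega+q_2$. By (\ref{InClass}), they belong to $\cA_\kappa$. Since $\fl$ is monotone, they produce the same answers as the two runs above. The algorithm therefore returns one number, which has to gain $k$ bits for both.

On the other hand, Markov's inequality shows that $|q|\ge\|q\|/2$ on an interval of length $c/m^2$. Hence
\[
 I_\tau(g_+)-I_\tau(g_-)=\frac1{\|q\|}\int_a^bq(x)^2dx\ge\frac{c\|q\|}{m^2}\ge cp\,2^{-k}\eps .
\]
This exceeds $2\cdot2^{-k}\eps w(\tau)$, a contradiction. So $18^n\ge|\mathcal Q|/2$.
\end{proof}

\begin{uw}
For small $c$, the class $f^*+c\cA$ lies in $\cA_{c_0}$, and it contains all $f^*_\omega$ if $\sigma$ is small. It is convex and centrally symmetric, so with exact values adaptive methods are no better in the worst case than nonadaptive ones \cite{Bakhvalov}. With rounded values, and for $6\log_2p\le k\le p/2-C\log p$, the worst case cost of gaining $k$ bits on this class is $O(pk)$ calls for adaptive methods. By Theorem~\ref{TCeil}(b), it is at least $c2^k/p$ calls for nonadaptive ones.
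\end{uw}

\subsection{Arithmetic obstacles}

In this subsection $X=[\frac12,1]$ and $\tau\ne\frac34$. The machine numbers in $X$ are the multiples of $\eps$, the breakpoints in $X$ are the odd multiples of $\eps/2$, and $I_\tau(1)\ne0$. We fix $R\ge5$ so large that, for all $t\ge R$, the function $g_t(z)=\sqrt{t-z^2}$ is analytic in $\cE$ and
\[
 |g_t(z)-\sqrt t\,|\le\tfrac1{16},\qquad|z|^2/R\le\tfrac1{16}\qquad(z\in\cE).
\]
Let $\kappa\le1/R$. With a large integer $M$ we associate the precision $p$ for which $M\eps\in[R,2R)$, and the parabolas
\[
 \phi_t(x)=\frac34+\frac\eps2+\frac{x^2}{M\eps}-\frac{\eps t}M\qquad(0\le t\le2M).
\]
They belong to $\cA_\kappa$ and map $X$ into $X$.

\begin{tw}\label{TBarrier}
Under these assumptions, the following statements hold.
\begin{itemize}
\item[(a)] Let $0<\alpha<\frac12$. If, for all large $p$, some algorithm gains $(\frac12+\alpha)p$ bits at $\tau$ on the whole of $\cA_\kappa$, then the gaps between sums of two squares of size $Y$ are $O(Y^{1/4-\alpha/2})$.
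\item[(b)] For infinitely many $p$, no algorithm gains $p-cp/\log p$ bits at $\tau$ on the whole of $\cA_\kappa$.
\item[(c)] Let $A>0$. Suppose that an algorithm, given a large product $M$ of two distinct odd primes, runs in time polynomial in $p$ and gains $p-A\log_2p$ bits at $\tau$ on $\phi_t$ for at least $Mp^{-A}$ integers $t\in[0,M)$. Then such numbers $M$ can be factored in randomised polynomial time.
\end{itemize}
\end{tw}

\begin{proof}
(a) Suppose that $[Y,Y+h]$ contains no sum of two squares, where $Y$ is large and $h\le\sqrt Y$. Choose $p$ with $t_0:=Y\eps^2\in[R,4R)$, and put $t_1=(Y+h)\eps^2$. Let $\lambda$ be an odd multiple of $\eps/2$ within $\eps$ of $\frac34-\sqrt{t_0}$. For $t\in[t_0,t_1]$, we have $|\lambda+g_t-\frac34|\le\frac18$ in $\cE$ and $g_t''\le-(5R)^{-1/2}\le-\kappa$ on $X$.

If $\lambda+g_t(j\eps)$ were a breakpoint for an integer $j$, then $t\eps^{-2}-j^2$ would be the square of an integer, which is excluded. So $\lambda+g_{t_0}$ and $\lambda+g_{t_1}$ have the same rounded values at all machine numbers in $X$. Since $g_{t_1}-g_{t_0}\ge ch\eps^2$ on $X$, the functions
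\[
 \lambda+\tfrac12(g_{t_0}+g_{t_1})\pm ch\eps^2(x-\tau)
\]
lie between them, and thus have these rounded values too. They belong to $\cA_\kappa$, and their integrals differ by $ch\eps^2$. Hence $h\le C2^{(1/2-\alpha)p}\le CY^{1/4-\alpha/2}$. In particular $h=\sqrt Y$ is impossible, which excludes longer gaps as well.

(b) For an integer $j$, the number $\phi_t(j\eps)=\frac34+\frac\eps2+\eps(j^2-t)/M$ is a breakpoint exactly when $j^2-t\in M\Z$. Also, $|I_\tau(\phi_t)-I_\tau(\phi_{t'})|\ge c|t-t'|\eps^2$. Let $h=\lceil C2^{p-k}\rceil$ with $C$ large. If an algorithm gains $k$ bits on both $\phi_t$ and $\phi_{t'}$, where $t'\ge t+h$, then its two results differ. Considering the first call at which the two runs receive different answers, we see that
\begin{equation}\label{Root}
 \text{the run on $\phi_t$ makes a call at some $j\eps$ with }j^2\in[t,t']+M\Z .
\end{equation}
Let $M$ be the product of the first $l$ odd primes. By Chebyshev's bounds, $l\ge cp/\log p$. At most the fraction $(2/3)^l$ of the residues modulo $M$ are squares. If $k$ bits are gained on the whole of $\cA_\kappa$, then (\ref{Root}) shows that any $h+1$ consecutive integers include a square modulo $M$ (this is trivial if $h>M$). So $h+1\ge(3/2)^l$, which gives (b).

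(c) We use Rabin's reduction of factoring to square roots \cite{Rabin}. Now $h=O(p^A)$. Put $h'=\lceil4hp^A\rceil$, and call $t$ successful if the stated accuracy is attained on $\phi_t$. Divide $[0,M)$ into blocks of length $h'$, the last one possibly shorter. In each block, every successful $t$, except at most the $h$ largest ones, has a successful partner $t'\in[t+h,t+h']$. So at least $Mp^{-A}/2$ successful integers $t$ have a partner.

Draw integers $z\in[0,M)$ and $i\in[0,h']$ uniformly, and put $t=(z^2-i)\bmod M$. Since $t$ is known, we can simulate the algorithm on $\phi_t$. For each call at $j\eps$, compute $\gcd(j,M)$ and $\gcd(j-z,M)$.

Consider a successful $t$ that has a partner. By (\ref{Root}), some call satisfies $j^2\equiv t+i\pmod M$ with $0\le i\le h'$, and $0<j<M$. If $\gcd(j,M)>1$, let $z=j$. Otherwise $j^2$ has four square roots modulo $M$, and we let $z$ be one different from $\pm j$. In both cases the pair $(z,i)$ produces this $t$ and a proper divisor of $M$. Different values of $t$ give different pairs. One trial therefore finds a divisor with probability at least $p^{-A}/(2h'+2)$.
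\end{proof}

Part (b) shows that the possibility of a failure cannot be removed from Theorem~\ref{TAvg}. The obstacle in (c) is purely computational. A residue has at most four square roots modulo $M$, so $j^2$ takes at least $cM$ values modulo $M$ as $j\eps$ runs over $X$. The functions $\phi_t$, $t=0,\dots,M-1$, thus have at least $cM$ different tables of rounded values. With unlimited time, one can therefore be exactly right for a positive proportion of the integers $t$.

\section{Conclusions and open questions}

A correctly rounded subroutine determines a smooth integrand far more accurately than any one of its answers suggests, and adaptive sampling extracts this information with few calls. For analytic integrands, and up to $O(\log p)$ bits, a $p$-bit subroutine gives $3p/2$ bits of the integral (\ref{CP}) in polynomial time whenever $f$ is not affine. After a random affine perturbation it typically gives $2p$ bits, and no more.

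The results are asymptotic. The powers of $p$ have not been optimised, the bounds as stated give no gain at $p=53$, and we report no numerical experiments. The subroutine must round correctly, or carry the guard digits of Remark~\ref{RGuard}. Integrands evaluated by a chain of operations in the working precision are not covered, and for them the estimates of \cite{KW} remain the relevant ones.

Two questions are left open. The optimal worst case exponent on $\cA_\kappa$ lies between $3/2$ and $2$, and Theorem~\ref{TBarrier}(a) indicates the difficulty of finding it. We also do not know whether an exponent above $3/2$ can be reached in polynomial time for the random functions (\ref{Perturb}), since Theorem~\ref{TBarrier}(c) concerns a different family.

\end{document}
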